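# The price of localizing clique-product cuts for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplying pairs of clique inequalities yields a strong linear relaxation $N(K,K)$ of the stable set problem. Giandomenico, Rossi and Smriglio made it usable in branch-and-cut by splitting it into one relaxation $N_j(K,K)$ per vertex, and observed little loss in the bound. In this paper we determine how large the loss can be. On graphs with clique number $\omega\ge2$, $N(K,K)$ improves the clique bound by a factor of at most $2-1/\omega$. We construct graphs on which it attains this factor and returns the stability number, while the closure $\cap_jN_j(K,K)$ gains only a factor $1+O(1/\omega)$. For each fixed $\omega\ge7$, branch-and-cut with variable branching needs exponentially many nodes on these graphs, even with $\delta n$ rounds of vertex-wise cuts, where $n$ is the number of vertices and $\delta=\delta(\omega)>0$. On the random graph $G(n,p)$, with fixed $0<p<1$ and unit weights, the loss vanishes asymptotically. There both relaxations improve the clique bound by the same explicit factor $\gamma(p)\in[9/8,2)$, about $1.57$ for $p=1/2$.

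**Keywords** Stable set problem · Lift-and-project · Clique inequalities · Branch-and-cut · Random graphs

**Mathematics Subject Classification** 90C10 · 90C57 · 05C80

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ vertices. The stable set problem asks for the largest number $\alpha(G)$ of pairwise non-adjacent vertices. We write $x(U)=\sum_{v\in U}x_v$ and denote by $\omega(G)$ the largest size of a clique. The usual linear relaxation is given by the clique inequalities of Padberg [13]:

$$K=\mathrm{QSTAB}(G)=\{x\in\mathbb R^V_+ : x(C)\le 1\text{ for every clique }C\}.$$

Giandomenico, Letchford, Rossi and Smriglio [8] strengthened $K$ by the operator $M(K,K)$ of Lovász and Schrijver [12], which multiplies all pairs of constraints. The projection $N(K,K)$ satisfies all web and antiweb inequalities and sometimes beats the Lovász bound $\theta(G)$, but it is expensive to handle. Giandomenico, Rossi and Smriglio [9] therefore split the lifted system into subsystems $M_j(K,K)$, $j\in V$, each built around the cliques through one vertex. The subsystems are projected separately, and the projections satisfy

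$$N(K,K)\subseteq\bigcap_{j\in V}N_j(K,K)\subseteq K .$$

Let $UB_M\le UB_{\rm loc}\le UB_{\rm clq}$ be the maxima of $x(V)$ over these three polytopes. It is proved in [9] that the closure in the middle retains all antiweb and many web inequalities, and the bounds computed there are fairly close to $UB_M$. This raises a question which, to our knowledge, has not been considered: *how much is lost by projecting one vertex at a time?*

The nearest results concern the simple operator $N$, where one factor of each product is a variable bound. On the edge formulation, projecting one variable at a time loses nothing in the first round [12]. Lipták and Tunçel [11] conjectured the same for later rounds, and Au and Tunçel [3] found counterexamples on seven vertices. For random graphs of fixed density, the asymptotic value of $UB_{\rm clq}$ follows from Bollobás [6], and $\theta(G)$ has order $\sqrt n$ [10]. Feige and Krauthgamer [7] estimated the semidefinite Lovász–Schrijver bounds. We know of no such analysis for clique products.

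In this paper we answer the question in the worst case and on dense random graphs, with opposite outcomes (Table 1). In the worst case almost the whole gain of $N(K,K)$ disappears. It is not recovered by a small linear number of rounds, even when these are combined with subexponential enumeration. On random graphs the whole gain survives asymptotically, and any growing number of the subsystems suffices to obtain it.

**Table 1** Summary of the bounds

| Graphs | $UB_{\rm clq}$ | $UB_{\rm loc}$ | $UB_M$ |
|---|---|---|---|
| Those of Sect. 4, with $\omega=k\ge 7$ | $n/k$ | $\ge n/(k+5)$ | $n/(2k-1)=\alpha(G)$ |
| $G(n,p)$, $p$ fixed, $\kappa=2\log_{1/p}n$ | $\sim n/\kappa$ | $\sim n/(\gamma(p)\kappa)$ | $\sim n/(\gamma(p)\kappa)$ |

Section 2 recalls the relaxations. In Sect. 3 the largest possible gain of $N(K,K)$ is determined, and in Sect. 4 the closure is shown to miss it. Random graphs are treated in Sect. 5, and Sect. 6 contains final remarks.

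## 2 Survey of the relaxations

### 2.1 The $M(K,K)$ relaxation

A product of two affine functions is *linearized* by replacing $x_u^2$ with $x_u$, and $x_ux_v$ with a variable $y_{uv}=y_{vu}$ that is fixed to zero if $uv\in E$. The polytope $M(K,K)$ consists of the points $(x,y)\ge0$ that satisfy the *clique-product* and *clique-variable* inequalities

$$x(C\cup C')-\sum_{u\in C,\,v\in C'}y_{uv}\le1\qquad(C,C'\text{ disjoint cliques}),\tag{1}$$

$$\sum_{v\in C}y_{uv}\le x_u\qquad(C\text{ a clique},\ u\notin C).\tag{2}$$

Cliques may be empty or non-maximal. This is equivalent to the description by maximal cliques in [8,9]. Indeed, the product for two overlapping cliques is (1) for $C$ and $C'\setminus C$. Conversely, if $\hat C$ is a maximal clique containing $C$, one can expand

$$1-x(C)=\bigl(1-x(\hat C)\bigr)+\sum_{v\in\hat C\setminus C}x_v.\tag{3}$$

### 2.2 The $N_j(K,K)$ relaxation

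Let $V(j)$ be the neighborhood of $j$ and $V[j]=V(j)\cup\{j\}$. Let $\Omega(j)$ and $\bar\Omega(j)$ be the families of maximal cliques that contain and avoid $j$, respectively. The *factors* of a family are the functions $1-x(C)$ and $x_v$, where $C$ is a member and $v\in C$.

The system $M_j(K,K)$ of [9] requires that $x\in K$, that $y\ge0$, and that the linearized product of any factor of $\Omega(j)$ with any factor of $\bar\Omega(j)$ be non-negative. (The clique inequalities are redundant if $j$ has a non-neighbor [9, Theorem 1].) Its projection onto the $x$-space is $N_j(K,K)$. We need one outer and one inner estimate.

**Lemma 1** *Let $j,j'$ be distinct non-adjacent vertices and $W\subseteq V(j)\cap V(j')$. If $x\in N_j(K,K)$, then the restriction of $x$ to $W$ lies in the relaxation $N(K,K)$ of $G[W]$.*

*Proof* Let $C,C'\subseteq W$ be cliques. Extend $C\cup\{j\}$ to $\hat C\in\Omega(j)$ and $C'\cup\{j'\}$ to $\hat C'\in\bar\Omega(j)$. By (3), $1-x(C)$ is a sum of factors of $\Omega(j)$, and $1-x(C')$ is a sum of factors of $\bar\Omega(j)$. Each $x_u$ with $u\in W$ is a factor of $\Omega(j)$ as well. Hence $M_j(K,K)$ implies (1) and (2) for $G[W]$. □

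For a polytope $Q\subseteq K$, define a disjunctive closure in the sense of Balas, Ceria and Cornuéjols [4]:

$$D(Q)=\bigcap_{j\in V}\operatorname{conv}\{z\in Q: z_v\in\{0,1\}\text{ for all }v\in V[j]\}.$$

**Lemma 2** $D(K)\subseteq\cap_{j\in V}N_j(K,K)$.

*Proof* Let $z\in K$ be integral on $V[j]$, and put $y_{uv}=z_uz_v$ on the non-edges. For $u\in V[j]$ we have $z_u^2=z_u$, and $z_uz_v=0$ whenever $uv\in E$. So if one factor involves only variables of $V[j]$, the linearized product equals the true product at $z$, which is non-negative. Thus $z\in N_j(K,K)$, and convexity completes the proof. □

The same argument applies when cuts are lifted again. Multiply the inequalities valid for $Q$ and supported on $V[j]$ by all inequalities valid for $Q$, and project. The resulting cuts are valid for $D(Q)$. Hence the iterate $D^r(K)$ is at least as strong as $r$ rounds of such vertex-wise cuts.

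## 3 On the strength of $N(K,K)$

Setting $y=0$, as in the lower bounds of [12], shows that $\frac12K\subseteq N(K,K)$. The best constant for a given clique number is slightly larger.

**Theorem 1** *If $\omega=\omega(G)\ge2$, then $K\subseteq(2-1/\omega)\,N(K,K)$.*

*Proof* Let $x\in K$ and $\lambda=(2-1/\omega)^{-1}$. Lift $\lambda x$ by putting $y_{uv}=\lambda x_ux_v$ on the non-edges. Then (2) follows from $x(C)\le1$.

To check (1), let $\mu=x(C\cup C')-1$. We may assume $0<\mu\le1$. Consider the bipartite graph of non-edges between $C$ and $C'$. The complement in $C\cup C'$ of any of its vertex covers is a clique of $G$, so every vertex cover has $x$-weight at least $\mu$. By the weighted König theorem, there are values $f_{uv}\ge0$ on these non-edges, with total $\mu$, whose sum $f_u$ at each vertex $u$ is at most $x_u$.

For $u\in C$, the number $f_u$ is also at most the $x$-weight of the non-neighbors of $u$ in $C'$. Therefore

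$$\sum_{u\in C,\ v\in C',\ uv\notin E}x_ux_v\ \ge\ \sum_{u\in C}f_u^2\ \ge\ \frac{\mu^2}{\omega}.$$

The left side of (1) is thus at most $\lambda(1+\mu-\mu^2/\omega)$. This increases with $\mu$ on $[0,1]$ and equals $1$ at $\mu=1$. □

We now construct graphs attaining the bound. Let $k\ge2$, and let $\Gamma$ be a $k$-regular bipartite graph of girth greater than six, with $b$ nodes on each side. We call the nodes of the two sides *points* and *blocks*, and the edges *flags*. A point $u$ *lies in* a block $B$ if $uB$ is a flag.

Define a graph $H$ whose vertices are the points and the flags, with the following edges:

- two flags with the same point are adjacent;
- if $u\ne v$ lie in a block $B$, then each of $u,uB$ is adjacent to each of $v,vB$.

In particular, $u$ is not adjacent to $uB$. The graph $G(\Gamma)$ arises from $H$ by replacing every point $u$ with $k-1$ pairwise non-adjacent copies $u^1,\dots,u^{k-1}$, which inherit its adjacencies. It has $n=(2k-1)b$ vertices and maximum degree at most $k^3$.

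**Theorem 2** *The graph $G(\Gamma)$ has clique number $k$, and*

$$\alpha(G(\Gamma))=UB_M=\frac n{2k-1},\qquad UB_{\rm clq}=\frac nk .$$

*Proof* If a clique of $H$ contains two flags $uB,uB'$, all its members are flags at $u$, because $\Gamma$ has no 4-cycle. Any other clique consists of points and flags of a single block. This is clear if it contains a flag, and otherwise follows from the absence of 4-cycles and 6-cycles. Such a clique contains at most one of $u,uB$ for each $u$. Hence $\omega(H)=k$, and copying points does not change the clique number.

Let $F$ be the set of flags and $P^c$ the set of $c$-th copies of points. For each block $B$, take (1) for the cliques $\{u^c:u\text{ lies in }B\}$ and $\{uB:u\text{ lies in }B\}$. The only non-edges between them are the pairs $\{u^c,uB\}$. Summing over all blocks gives

$$k\,x(P^c)+x(F)-\sum_{uB\in F}y_{u^c,uB}\le b .$$

For each point $u$, add (2) for $u^c$ and the clique of flags at $u$. The quadratic variables cancel, leaving $(k-1)\,x(P^c)+x(F)\le b$. The average over $c=1,\dots,k-1$ is $x(V)\le b$.

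A perfect matching of $\Gamma$ is a stable set of size $b$, so $\alpha=UB_M=b$. Finally, $\mathbf 1/k\in K$ gives $UB_{\rm clq}\ge n/k$, and Theorem 1 gives the reverse inequality. □

*Example 1* Let $k=2$ and let $\Gamma$ be a cycle of length $2b\ge8$. Then $G(\Gamma)$ consists of a cycle of $b$ points, a cycle of $2b$ flags, and $2b$ edges between them. It is triangle-free, and the products reduce the bound from $3b/2$ to $b$.

## 4 On the worst case of the closure $\cap_{j\in V}N_j(K,K)$

The cancellation in Theorem 2 involves all blocks at once. We show that, for a suitable $\Gamma$, small parts of the graph give almost no information. Throughout this section $k\ge7$ is fixed and $\tau=1/(6k+15)$. The use of locally sparse graphs, and of sets closed under short paths, follows Arora, Bollobás, Lovász and Tourlakis [2] and Schoenebeck, Trevisan and Tulsiani [15].

**Lemma 3** *There is $\delta_0>0$ such that, for all large $b$, the graph $\Gamma$ can be chosen with girth greater than $2k+4$ and with every set of $t\le\delta_0b$ nodes spanning at most $(1+\tau)t$ edges.*

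*Proof* Match the $kb$ half-edges of one side uniformly at random to those of the other. For fixed $k$ and $g$, the probability of having no cycle of length at most $g$, including length two, tends to a positive limit (see [16]). A given set of $t$ nodes spans more than $(1+\tau)t$ edges with probability at most $2^{kt}(t/b)^{(1+\tau)t}$. There are at most $(2eb/t)^t$ such sets, and

$$\sum_{1\le t\le\delta_0b}\bigl(2^{k+1}e\,(t/b)^\tau\bigr)^t\to0$$

if $\delta_0$ is small enough. □

Fix such a $\Gamma$, and let $t_0=\lfloor\delta_0b/(11(k+1))\rfloor$.

### 4.1 Closed sets

An *ear* of a node set $T$ of $\Gamma$ is a path of length between two and six whose ends are in $T$ and whose inner nodes are not. The set $T$ is *closed* if it has no ear.

We build sets from $\emptyset$ by two kinds of steps: adding one arbitrary node, or adding the inner nodes of an ear of the current set. A set has *cost at most $t$* if it can be built with at most $t$ steps of the first kind.

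Let $\Gamma_T$ be the subgraph formed by the edges of $\Gamma$ that meet $T$, and let $A(T)$ be the set of its points and flags. For a vertex $v\notin A(T)$ of $H$, let $d_T(v)$ be the number of its neighbors in $A(T)$.

**Lemma 4** *Let $T$ be closed and of cost at most $t\le t_0$. Then:*

*(i) $|T|\le11t$;*

*(ii) $d_T(v)\le2$ for all $v\notin A(T)$;*

*(iii) there is a random stable set of $H$, contained in $A(T)$, that contains each vertex of $A(T)$ with probability $1/(k+2)$.*

*Proof* (i) Assume $t\ge1$. Call the number of edges spanned by a set, minus its size, its *excess*. A step of the first kind lowers the excess by at most one. An ear raises it by at least one and adds at most five nodes. After $2t$ ears we would have at most $11t$ nodes and excess at least $t>11\tau t$, contrary to Lemma 3. So fewer than $2t$ ears are used.

(ii) A *route* from a node outside $T$ is a path of length at most three whose last node, and no other, is in $T$. Each node has at most one route. Indeed, by the girth, the union of two routes would be a tree, and it would contain an ear. Note also that a point of $A(T)$ belongs to $T$ or lies in a block of $T$, and that $uB\in A(T)$ implies $u\in A(T)$.

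Let $v\notin A(T)$ be a point. Neither $v$ nor any of its blocks is in $T$. Each neighbor of $v$ in $A(T)$ is $u$ or $uB$ for some path $v,B,u$ with $u\in A(T)$. This path is a route or extends to one, so it is unique.

Let $vB\notin A(T)$ be a flag, so that $v,B\notin T$. A neighbor $vB'\in A(T)$ gives the route $B,v,B'$. A neighbor $u$ or $uB$ in $A(T)$, with $u\ne v$, gives a route from $B$ through $u$. The unique route from $B$ therefore accounts for at most two neighbors.

(iii) By (i), $\Gamma_T$ has at most $\delta_0b$ nodes. We claim that the points of any subgraph of $\Gamma_T$ can be labelled with $1,\dots,k+2$ so that every cycle contains all labels. We use induction on the number of nodes. A node of degree at most one can be removed, so assume all degrees are at least two.

Then there is a path on $2k+4$ nodes, all of degree two. If some component is a cycle, this follows from the girth. Otherwise, suppose the subgraph has $m$ edges, and suppress the nodes of degree two. This preserves the excess, which is at most $\tau m$. The resulting multigraph has minimum degree at least three, and hence at most $3\tau m$ edges. One of these replaces at least $1/(3\tau)=2k+5$ original edges, which gives the path.

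Label the $k+2$ points of this path differently, remove the path, and apply induction. A cycle that meets the path contains all of it, so the claim follows.

Now delete from $\Gamma_T$ the points with a given label. A forest remains. A block containing two points of $A(T)$ is in $T$, since otherwise it would have two routes. Hence every adjacency of $H$ among the points and flags of this forest arises from edges of the forest.

We color these points and flags with $k+1$ colors. Root each tree that has a point at a point, color the root arbitrarily, and proceed downwards:

- At a point, color the flags to its children so that all flags at this point have different colors.
- At a block $B$ with parent $u$, give each child $v$ and its flag $vB$ a common color. Use different colors for different children, and avoid the colors of $u$ and $uB$. This is possible because there are at most $k-1$ children.

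The coloring is proper in $H$. Choose the deleted label and a color class uniformly at random. Each vertex of $A(T)$ is then selected with probability $\frac{k+1}{k+2}\cdot\frac1{k+1}$. □

### 4.2 Sequential rounding

Let $\beta=k/(k+2)^2$, and note that $\beta>1/(k+5)$. A *state* is a pair $(T,z)$, where $T$ is closed and of cost at most $t_0$, and $z$ is a vector on the vertices of $H$ such that:

(a) $z$ takes values $0$ and $1$ on $A(T)$, and all neighbors of a vertex of value $1$ have value $0$;

(b) each $v\notin A(T)$ has either $z_v=0$ or $\beta\le z_v\le (k+d_T(v))/(k+2)^2$;

(c) $z_v=\beta$ if $v\notin A(T)$ and $d_T(v)=0$.

The cost of a state is that of $T$. For instance, $(\emptyset,\beta\mathbf 1)$ is a state of cost zero.

We regard $z$ as a vector on $G(\Gamma)$ by giving each copy the value of its point. By Lemma 4(ii), all values outside $A(T)$ are at most $1/(k+2)$. Together with (a) and $\omega=k$, this gives $z\in K$.

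**Lemma 5** *Let $(T,z)$ be a state of cost at most $t<t_0$, and let $v$ be a vertex of $H$. There is a random state $(T',z')$ of cost at most $t+1$ with $\mathbb E z'=z$ and $z'_v\in\{0,1\}$. Coordinates of $z$ equal to $0$ or $1$ do not change.*

*Proof* Add to $T$ the point $v$, or an end of the flag $v$. Then add ears until a closed set $T'$ is obtained. Thus $v\in A(T')\supseteq A(T)$.

On $U=A(T')\setminus A(T)$ we have $z\le1/(k+2)$. By randomly discarding vertices from the set of Lemma 4(iii), we obtain a random stable set $S\subseteq U$ with $\Pr(w\in S)=z_w$ for all $w\in U$. Let $z'$ agree with $z$ on $A(T)$ and with the incidence vector of $S$ on $U$.

For $w\notin A(T')$, let $\pi_w$ be the probability that $w$ has no neighbor in $S$. Put $z'_w=z_w/\pi_w$ in that event, and $z'_w=0$ otherwise. Write $d=d_T(w)$ and $a=d_{T'}(w)-d$. Then $d+a\le2$ and $\pi_w\ge1-a/(k+2)>0$. The upper bound in (b) is preserved because

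$$(k+d+a)(k+2-a)-(k+d)(k+2)=a(2-d-a)\ge0 .$$

The lower bound in (b) and condition (c) are immediate, as is $\mathbb Ez'=z$. Zeros remain zeros and ones remain ones. In particular, $S$ contains no neighbor of a vertex that already had value $1$, so (a) holds. □

### 4.3 Branch-and-cut

Consider an enumeration tree in which every inner node branches on $x_v=0$ and $x_v=1$ for some vertex $v$. Let $K_\nu$ be the face of $K$ defined by the fixings at node $\nu$. We say that the tree *proves $\alpha<\xi$ with $r$ rounds* if $x(V)<\xi$ holds on $D^r(K_\nu)$ at every leaf $\nu$. By Lemma 2, the case $r=1$ already includes all clique inequalities and all cuts from all relaxations $N_j(K,K)$.

**Theorem 3** *For every $k\ge7$ there is $\delta>0$ such that the following holds for $G(\Gamma)$, with $\Gamma$ as in Lemma 3 and $b$ large. If $r\le\delta n$, then $\beta\mathbf 1\in D^r(K)$, and every tree that proves $\alpha<n/(k+5)$ with $r$ rounds has at least $2^{\delta n}$ nodes.*

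*Proof* We first show by induction on $r$ that

$$\text{if }(T,z)\text{ has cost at most }t_0-2k^2r\text{ and }z\in K_\nu,\text{ then }z\in D^r(K_\nu).\tag{4}$$

This is trivial for $r=0$. For $r\ge1$ and any $j$, the vertices of $V[j]$ come from at most $2k^2$ vertices of $H$. Apply Lemma 5 to these in turn. This writes $z$ as a convex combination of states that are integral on $V[j]$, lie in $K_\nu$, and have cost at most $t_0-2k^2(r-1)$. By induction they lie in $D^{r-1}(K_\nu)$, which proves (4).

By (c) and Lemma 4(i), a state of cost at most $t$ differs from $\beta\mathbf 1$ in $O_k(t)$ coordinates. Since $\beta>1/(k+5)$, we can choose $s=\lfloor\delta_1n\rfloor$, with $\delta_1>0$ depending only on $k$, so that $(2k^2+1)s\le t_0$ and every state of cost at most $s$ has $z(V)\ge n/(k+5)$. Let $r\le s$. The first assertion follows from (4).

For the second we use a random walk, in the manner of Pudlák and Impagliazzo [14]. Start at the root with the state $(\emptyset,\beta\mathbf 1)$. At a node that branches on $x_v$, move to the child indicated by $z_v$ if this value is integral. Otherwise apply Lemma 5 first, and call the move *random*. Stop after $s$ random moves.

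At each visited node $\nu$, the current vector lies in $D^r(K_\nu)$ by (4), and it has $z(V)\ge n/(k+5)$. So no visited node is a leaf, and all $s$ random moves are made. Before a random move we have $\beta\le z_v\le1/(k+2)$. Hence, given the past, either direction has probability at most $1-\beta$.

The walk therefore stops at any prescribed node with probability at most $(1-\beta)^s$. The tree must have at least $(1-\beta)^{-s}$ nodes, and a small enough $\delta$ gives the theorem. □

As $k\ge7$, we have $\alpha+1\le n/(k+5)$ for large $n$. The theorem thus applies to every such tree that certifies optimality, whereas a single cut from $N(K,K)$ solves the problem at the root. Theorems 1–3 and Lemma 2 also yield the following.

**Corollary 1** *For $k\ge7$, the supremum of $UB_{\rm loc}/UB_M$ over graphs with clique number $k$ lies between $2-11/(k+5)$ and $2-1/k$. Over all graphs it equals $2$.*

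## 5 Uniform random graphs

Let $G=G(n,p)$ with $0<p<1$ fixed. We write *whp* for "with probability tending to one". Put

$$q=1-p,\qquad L=\ln(1/p),\qquad\kappa=\frac{2\ln n}{L},$$

and define, for $0\le d\le q$,

$$I(d)=\frac1L\Bigl(d\ln\frac dq+(1-d)\ln\frac{1-d}p\Bigr).$$

Set $I(d)=0$ for $d>q$. Then $I$ is convex on $[0,1]$ and $I(0)=1$. The gain of the clique products will be

$$\gamma=\gamma(p)=\max_{0\le d\le q}\ \Bigl(\frac2{1+I(d)}-\frac d{(1+I(d))^2}\Bigr).\tag{5}$$

Here $d$ is the density of non-edges between the two cliques being multiplied. A smaller $d$ makes (1) stronger, but such pairs occur only up to clique size $\kappa/(1+I(d))$. The same rate function governs the largest dense subgraphs of $G(n,p)$ [5].

**Theorem 4** *Whp, $UB_{\rm clq}=(1+o(1))\,n/\kappa$ and $UB_M=(1+o(1))\,n/(\gamma\kappa)$.*

The first assertion is known [6], and our argument gives it along the way. The lower and upper bounds are proved in the next two subsections.

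### 5.1 A feasible point

Fix $\varepsilon>0$ and let $\kappa'=(1+\varepsilon)\kappa$. We claim that whp any two disjoint cliques, of sizes $a,a'$ and with $m$ non-edges between them, satisfy

$$a^2+a'^2+2aa'\,I\Bigl(\frac m{aa'}\Bigr)\le\kappa'(a+a'),\tag{6}$$

where the third term is zero if $aa'=0$. By the Chernoff bound, the expected number of pairs with parameters $(a,a',m)$ is at most

$$n^{a+a'}p^{\binom a2+\binom{a'}2}\exp\bigl(-L\,aa'I(m/aa')\bigr).$$

If (6) fails, this is at most $(p^{-1/2}n^{-\varepsilon})^{a+a'}$. The sum over $a+a'\ge1$ and $0\le m\le aa'$ tends to zero, which proves the claim.

In particular $\omega(G)\le\kappa'$, so $UB_{\rm clq}\ge n/\kappa'$. Now set

$$x_v=\frac1{\gamma\kappa'}\quad(v\in V),\qquad y_{uv}=\frac1{\gamma\kappa'^2}\quad(uv\notin E).$$

Inequalities (2) follow from $\omega(G)\le\kappa'$. To check (1), let $c=(a+a')/2>0$, $d=m/c^2\le1$ and $\sigma=c/\kappa'$. The function $1-I$ is concave and vanishes at zero, and $c^2\ge aa'$. Hence

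$$c^2\bigl(1-I(d)\bigr)\ge aa'\bigl(1-I(m/aa')\bigr).$$

The left side of (6) equals $4c^2-2aa'(1-I(m/aa'))$, so it is at least $2c^2(1+I(d))$. It follows that $\sigma\le1/(1+I(d))\le1$.

The left side of (1) equals $(2\sigma-d\sigma^2)/\gamma$. This increases with $\sigma$ on $[0,1]$, so it is at most $1$ by (5); if $d>q$, use $2-d<2-q\le\gamma$. Thus $UB_M\ge n/(\gamma\kappa')$.

### 5.2 Averaging the products

For the upper bound we average (1) and (2) so that all vertices, and all non-edges, receive nearly equal coefficients. We use the second moment method for truncated likelihood ratios, familiar from planted subgraph problems [1].

Let $\mathcal P$ be a distribution of graphs on $[h]=\{1,\dots,h\}$. For $R\subseteq[h]$ and a graph $X$ on $R$, let $\Lambda_R(X)$ be the probability under $\mathcal P$ that $R$ induces $X$, divided by the same probability in $G(h,p)$. Write $\Lambda=\Lambda_{[h]}$. For an injection $\rho:R\to V$, let $G_\rho$ be the graph on $R$ obtained by pulling back $G$. Below, $\phi$ ranges over the injections $[h]\to V$.

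**Lemma 6** *Fix $0<\eta<1$. Suppose $h=O(\log n)$ and $\Lambda_R\le n^{(1-\eta)|R|}$ for all $R\subseteq[h]$. Then whp, for all $R$ with $|R|\le2$ and simultaneously for all $[0,1]$-valued functions $f$ of injections $\rho:R\to V$,*

$$\Bigl|\operatorname*{avg}_\phi\Lambda(G_\phi)f(\phi|_R)-\operatorname*{avg}_\rho\Lambda_R(G_\rho)f(\rho)\Bigr|\le n^{-\eta/5}.\tag{7}$$

*Proof* Fix $R$ and $\rho$, and let $Z_\rho$ be the average of $\Lambda(G_\phi)$ over the extensions $\phi$ of $\rho$. Then $\mathbb E[Z_\rho\mid G_\rho]=\Lambda_R(G_\rho)$.

For two extensions $\phi,\phi'$, let $A$ be the set of those $i\notin R$ for which $\phi(i)$ is in the image of $\phi'$. Conditioning on $G_{\phi'}$ gives

$$\mathbb E\bigl[\Lambda(G_\phi)\Lambda(G_{\phi'})\bigr]=\mathbb E\bigl[\Lambda_{R\cup A}(G_{\phi|_{R\cup A}})\,\Lambda(G_{\phi'})\bigr].$$

If $A=\emptyset$, this equals $\mathbb E[\Lambda_R(G_\rho)^2]$. Otherwise it is at most $\max\Lambda_{R\cup A}$, which is at most $n^{(1-\eta/2)|A|}$ for large $n$. Indeed, for $|A|\ge4/\eta$ this follows from the hypothesis, and for smaller $A$ the function $\Lambda_{R\cup A}$ is bounded by a constant.

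A given set $A$ occurs for at most a fraction $(2h/n)^{|A|}$ of the pairs $\phi,\phi'$. Therefore

$$\mathbb E\bigl[(Z_\rho-\Lambda_R(G_\rho))^2\bigr]\le(1+2hn^{-\eta/2})^h-1=O(h^2n^{-\eta/2}).$$

For every $f$, the left side of (7) is at most $\operatorname{avg}_\rho|Z_\rho-\Lambda_R(G_\rho)|$, whose expectation is $O(hn^{-\eta/4})$. Markov's inequality and a union bound over the $O(h^2)$ sets $R$ complete the proof. □

*Proof of the upper bounds in Theorem 4* Fix $0<\eta<1/2$. Let $d$ attain the maximum in (5). Then $d>0$, since $d=0$ gives the value $1$ and $d=q$ gives $1+p$. Put

$$\sigma=\frac1{1+I(d)},\qquad k=\lfloor(1-2\eta)\sigma\kappa\rfloor,\qquad\ell=\lfloor(1-2\eta)\kappa\rfloor .$$

We apply Lemma 6 to two distributions.

For the first, take disjoint cliques $C,C'$ of size $k$, and make each pair between them a non-edge independently with probability $d$. Let $\mathcal E$ be the event that all subsets $A\subseteq C$ and $A'\subseteq C'$, of sizes $a$ and $a'$, have at least $daa'-\sqrt k\,(a+a')$ non-edges between them. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-4^ke^{-8k}$. Let $\mathcal P_1$ be the distribution conditioned on $\mathcal E$. Its expected number $\bar m$ of non-edges is at most $(1+o(1))dk^2$.

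Let $R=A\cup A'\neq\emptyset$, and consider a graph on $R$ that has positive probability under $\mathcal P_1$ and has $m$ non-edges. Its likelihood ratio satisfies

$$\Lambda_R\le\Pr(\mathcal E)^{-1}\,p^{-\binom a2-\binom{a'}2}\Bigl(\frac dq\Bigr)^m\Bigl(\frac{1-d}p\Bigr)^{aa'-m}.$$

The right side does not increase with $m$, because $d\le q$. By the definition of $\mathcal E$, and since $a,a'\le k$,

$$\begin{aligned}\ln\Lambda_R&\le\frac L2\bigl(a^2+a'^2+2I(d)aa'\bigr)+O(\sqrt k)\,|R|\\&\le\Bigl(\frac L2\,k\,(1+I(d))+O(\sqrt k)\Bigr)|R|\ \le\ (1-\eta)|R|\ln n\end{aligned}$$

for large $n$.

The second distribution $\mathcal P_2$ is concentrated on one graph, a clique of size $\ell$ together with an isolated vertex. Here

$$\ln\Lambda_R\le\bigl(L\ell/2+\ln(1/q)\bigr)|R|\le(1-\eta)|R|\ln n$$

for large $n$. So (7) holds whp for both distributions.

Now let $(x,y)\in M(K,K)$ be arbitrary. All its coordinates lie in $[0,1]$. Define

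$$\bar x=\operatorname*{avg}_v x_v,\qquad\bar y=\frac1q\operatorname*{avg}_{u\ne v}y_{uv}.$$

For $R=\{i\}$ and $f(\rho)=x_{\rho(i)}$, the second average in (7) is $\bar x$. For $R=\{i,i'\}$ and $f(\rho)=y_{\rho(i)\rho(i')}$, it is $\bar y$ times the probability that $ii'$ is a non-edge, because $y$ vanishes on edges. For $R=\emptyset$ and $f=1$, it is $1$.

Whenever $\Lambda(G_\phi)>0$ for $\mathcal P_1$, the sets $\phi(C)$ and $\phi(C')$ are cliques of $G$. Multiply their inequality (1) by $\Lambda(G_\phi)$ and average over $\phi$. Do the same with (2) and $\mathcal P_2$. By (7), with $\zeta=O(\kappa^2n^{-\eta/5})$, we obtain

$$2k\bar x-\bar m\bar y\le1+\zeta,\qquad\ell\bar y\le\bar x+\zeta .$$

Eliminating $\bar y$ gives $(2k-\bar m/\ell)\,\bar x\le1+o(1)$. Moreover,

$$2k-\frac{\bar m}\ell\ge(1-2\eta-o(1))(2\sigma-d\sigma^2)\kappa=(1-2\eta-o(1))\gamma\kappa .$$

Since $x(V)=n\bar x$ and $\eta$ is arbitrary, the bound on $UB_M$ follows. Averaging the clique inequalities with $\mathcal P_2$ gives $\ell\bar x\le1+\zeta$ for every $x\in K$, which is the bound on $UB_{\rm clq}$. □

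### 5.3 The closure

**Theorem 5** *Let $J\subseteq V$ be chosen independently of the edges, with $|J|\to\infty$ arbitrarily slowly. Whp,*

$$\max\Bigl\{x(V):x\in\bigcap_{j\in J}N_j(K,K)\Bigr\}=(1+o(1))\frac n{\gamma\kappa}.$$

*In particular, $UB_{\rm loc}=(1+o(1))\,UB_M$ whp.*

*Proof* The lower bound follows from Theorem 4. For the upper bound we may shrink $J$ so that $|J|\le\ln n$. Fix an integer $t$, and expose the pairs of vertices that meet $J$. Whp, $J$ contains $t$ disjoint non-adjacent pairs $\{j_i,j_i'\}$, which we select by looking only at $G[J]$.

Let $W_i$ consist of the vertices outside $J$ that are adjacent to both $j_i$ and $j_i'$ and belong to no earlier set $W_1,\dots,W_{i-1}$. Let $W_0$ contain the remaining vertices outside $J$. Whp,

$$|W_i|\sim p^2(1-p^2)^{i-1}n\quad(1\le i\le t),\qquad|W_0|\sim(1-p^2)^tn .$$

No pair inside these sets has been exposed, so Theorem 4 applies to each $G[W_i]$, with asymptotically the same $\kappa$.

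Let $x\in\cap_{j\in J}N_j(K,K)$. Lemma 1 gives $x(W_i)\le(1+o(1))|W_i|/(\gamma\kappa)$ for $i\ge1$, and the clique inequalities give $x(W_0)\le(1+o(1))|W_0|/\kappa$. As $x(J)\le\ln n$, we obtain

$$x(V)\le\Bigl(\frac1\gamma+(1-p^2)^t+o(1)\Bigr)\frac n\kappa .$$

Since $t$ is arbitrary, the theorem follows. □

### 5.4 Comparison among upper bounds

Taking $d=q$ in (5) gives $\gamma(p)\ge1+p$. For $p\le1/3$ we may take $d=2/3$, for which $I(d)\le1/3$, and this gives $\gamma(p)\ge9/8$. Hence $9/8\le\gamma(p)<2$ for all $p$, and $\gamma(p)\to2$ as $p\to1$. As $p\to0$, the function $I(d)$ tends uniformly to $1-d$, so $\gamma(p)$ tends to $\max_d(4-3d)/(2-d)^2=9/8$.

The gain comes from multiplying cliques by cliques. The point $x=\mathbf 1/(\omega+1)$, $y=0$ satisfies all products of a clique inequality with a variable bound, so the simple relaxation $N(K)$ gains only a factor $1+o(1)$. On the other hand, all these bounds have order $n/\log n$, while $\theta(G)$ has order $\sqrt n$ [10]. At fixed density, their competitiveness with $\theta(G)$ therefore cannot persist as $n$ grows.

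Table 2 sets the limit beside the ratios derived from [9, Table 6] for $n=250$. Those bounds were computed with heuristically generated cliques on small graphs, so the comparison is only indicative.

**Table 2** Improvement factor over the clique bound

| $p$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Vertex-wise cuts, $n=250$ | 1.09 | 1.13 | 1.09 | 1.18 | 1.19 |
| $M(K,K)$, $n=250$ | 1.18 | 1.23 | 1.31 | 1.43 | 1.34 |
| Common limit $\gamma(p)$ of the exact ratios | 1.30 | 1.40 | 1.57 | 1.77 | 1.90 |

## 6 Conclusions

We showed that projecting the clique products one vertex at a time costs a factor $2-\Theta(1/\omega)$ in the worst case, which is almost all that these products can gain. It can also turn a problem solved at the root into one that requires exponential enumeration. On random graphs of fixed density, the common neighborhoods of non-adjacent pairs are themselves large random graphs, and so the closure keeps the full asymptotic gain $\gamma(p)$.

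Two questions remain open. One is the exact worst-case loss for small clique numbers, in particular for triangle-free graphs. The other is the behavior of the closure on $G(n,n^{-c})$ with $0<c<1$, where the clique number is bounded and the argument of Sect. 5 does not apply.
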